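# On the tails of unimodal densities that defeat extreme value estimates at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g_n$ be the density of the maximum of $n$ independent observations with density $f$ and distribution function $F$. Beirlant and Devroye (1999) showed that every estimate of $g_n$ has, for some $f$, expected $L_1$ error at least $1/49$ at every $n$, and stated that $f$ may be taken unimodal. We determine how light the tail of a bounded unimodal counterexample can be. Under the restriction $1-F(x)=O(\exp(-a\sqrt{\log x}))$, the best lower bound valid at all $n$ is of exact order $1/(1+a^2)$. For estimating $F^n$ in the supremum norm, the critical tails are much heavier. Under $1-F(x)=O((\log x)^{-p})$, the best bound is asymptotic to $\rho/(2p)$ as $p\to\infty$, where $\rho\approx0.459$ is the area of the largest rectangle under the Gumbel density. In particular, in neither metric is there a positive lower bound valid at all $n$ for bounded unimodal densities with a finite moment of positive order.

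*MSC:* primary 62G07; secondary 62G32; 62C20

*Keywords:* Sample maximum; Individual lower bounds; Unimodal densities; Heavy tails; Metric entropy

## 1. Introduction and main result

Let $X_1,X_2,\dots$ be independent random variables with an unknown density $f$ and distribution function $F$, and put $\bar F=1-F$. From the first $n$ of them we wish to estimate the law of $Y_n=\max(X_1,\dots,X_n)$, through either its density $g_n=nfF^{n-1}$ or its distribution function $F^n$. An estimate is a measurable function of $x$ and $X_1,\dots,X_n$. Positive results usually assume a regular tail; see Moriyama (2021, 2022) for recent comparisons of parametric and kernel methods. In the absence of such assumptions, Beirlant and Devroye (1999) obtained the following two results.

**Theorem 1.** *For any estimates $f_n$ of $g_n$, some density $f$ satisfies*

$$\inf_n \mathbf E\int|f_n-g_n|\ \ge\ \frac1{49}.$$

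*The same is true of the relative error $\int|\hat f_n/f-1|\,\mathrm dF^n$ of estimates $\hat f_n$ of $f$.*

**Theorem 2.** *For any distribution function estimates $F_n$ of $F^n$, some $F$ satisfies*

$$\limsup_{n\to\infty}\mathbf E\sup_x|F_n(x)-F^n(x)|\ \ge\ \frac1{2e^3}.$$

Novak (2009, 2010) gave further lower bounds for supremum norm losses. Mossel and Ohannessian (2015) proved a related result, along a subsequence, for the probability of exceeding $Y_n$.

What sets Theorem 1 apart is that a single density is bad at *every* sample size, as in the slow convergence theorems of Birgé (1986) and Devroye (1995). Without shape constraints, the weight of the tail plays no role here, since an increasing change of variable moves the counterexample into $[0,1]$ and preserves the $L_1$ error. Beirlant and Devroye also state, without giving a construction, that $f$ may be taken bounded and unimodal. We show that this is true, but only for densities with no moment of positive order, and we find the critical tails. To our knowledge, this question has not been treated before.

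For $a,p>0$, define the following classes, where the $O$ terms refer to $x\to\infty$:

$$\mathcal A(a)=\big\{f\text{ bounded and unimodal}:\ \bar F(x)=O\big(e^{-a\sqrt{\log x}}\big)\big\},$$

$$\mathcal B(p)=\big\{f\text{ bounded and unimodal}:\ \bar F(x)=O\big((\log x)^{-p}\big)\big\}.$$

Also put

$$c(a)=\max_{0<r<1/2}\frac{(1-2r)r^2}{r^2+16a^2}\ \ge\ \frac1{3(1+144a^2)}.$$

**Main Theorem.** (i) *For every $a>0$ and any estimates $f_n$ of $g_n$, there is an infinitely differentiable $f\in\mathcal A(a)$ such that*

$$\inf_n\mathbf E\int|f_n-g_n|\ \ge\ \mathbf E\inf_n\int|f_n-g_n|\ \ge\ c(a).$$

(ii) *There are an absolute constant $C$ and a single sequence of estimates $f_n$, all of them densities, such that for every $a>0$ and every $f\in\mathcal A(a)$,*

$$\liminf_{n\to\infty}\mathbf E\int|f_n-g_n|\ \le\ \frac C{a^2}.$$

The best constant in Theorem 1 over $\mathcal A(a)$ is therefore of order $1/(1+a^2)$. Since $c(1/4)\ge1/30$, part (i) establishes the unimodal claim of Beirlant and Devroye with a better constant. As $a\downarrow0$, $c(a)$ tends to one, which is the error of the estimate $f_n=0$.

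In the other direction, the limit inferior in (ii) is zero for every bounded unimodal density with $-\log\bar F(x)/\sqrt{\log x}\to\infty$. This covers all those with a finite moment of positive order, whether or not they lie in a domain of attraction.

The relative error has the same threshold.

**Second Theorem.** *Both parts of the Main Theorem remain true for estimates $\hat f_n$ of $f$, with $\int|f_n-g_n|$ replaced by $\int|\hat f_n/f-1|\,\mathrm dF^n$.*

For the supremum norm, we replace the limit superior of Theorem 2 by an infimum, within the smooth unimodal densities. The critical tails are now powers of $\log x$, and the constant can be identified asymptotically. Let $\varphi(t)=\exp(-t-e^{-t})$ be the Gumbel density, and let

$$\rho=\max_{y>0}\ y\cdot\operatorname{length}\{t:\varphi(t)>y\}\approx0.459.$$

**Third Theorem.** (i) *For every $\eta\in(0,1)$ there is a positive constant $L$ with the following property. For every $p>0$ and any distribution function estimates $F_n$, some infinitely differentiable $f\in\mathcal B(p)$ satisfies*

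$$\inf_n\mathbf E\sup_x|F_n(x)-F^n(x)|\ \ge\ \frac{(1-\eta)\rho}{2(p+L)}.$$

(ii) *There is a single sequence of distribution function estimates $F_n$ such that for every $p>2$ and every $f\in\mathcal B(p)$,*

$$\liminf_{n\to\infty}\mathbf E\sup_x|F_n(x)-F^n(x)|\ \le\ \frac{\rho}{2(p-2)}.$$

The thresholds have a simple heuristic explanation. The law of $Y_n$ barely changes when $n$ is multiplied by a factor close to one, so the statistician has on the order of $n$ attempts at nearly the same target. A bound valid at every $n$ thus needs a family of targets with entropy at least $\log n$. Monotone densities spread over $K$ logarithmic scales have $\varepsilon$-entropy of order $K/\varepsilon$ in $L_1$ (cf. Birgé, 1987), and of order $\varepsilon^{-1}\log K$ in the supremum norm of distribution functions. The two tail conditions correspond to $K\approx a^{-2}\log n$ and $K\approx n^{1/p}$.

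The estimates in parts (ii) run through lists of candidates and do not know which sample sizes are the good ones. They are not claimed to be consistent. Their purpose is to show that the lower bounds are sharp.

## 2. Proofs

Throughout, we use the fact that $-\log\bar F(Y_n)$ has density

$$\varphi_n(t)=ne^{-t}(1-e^{-t})^{n-1}\le\min\{1,\ e\,\varphi(t-\log n)\},\qquad t>0. \tag{1}$$

The lower bounds use a random parameter and a union bound over $n$, a method due to Devroye (1995) and used by Beirlant and Devroye (1999).

**Proof of part (i) of the Main and Second Theorems.** Let $r$ attain the maximum defining $c(a)$, and put $\delta=r^2/(2a^2)$. We need a smooth function $\psi$, compactly supported in $(0,\delta)$, with

$$\int\psi=0,\qquad|\psi|<1,\qquad|\psi|+|\psi'|\le1,\qquad\kappa:=\frac1\delta\int|\psi|>\frac{\delta}{8+\delta}=\frac{r^2}{r^2+16a^2}. \tag{2}$$

To find one, take $1-e^{-s}$ on $[0,\delta/4]$, and extend it evenly about $\delta/4$ and then oddly about $\delta/2$. With $y=\delta/4$, the mean absolute value of this function is $1-(1-e^{-y})/y>y/(2+y)$. Doing this on a slightly shorter interval and mollifying gives (2).

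*The family.* Fix a small $\eta>0$. A large constant $D$ will be chosen last. For $s\ge0$ and $b\in\{-1,1\}^{\{0,1,\dots\}}$, set

$$\Lambda(s)=\eta+\sqrt{D^2+a^2s}-D,\qquad W=1-e^{-\Lambda},$$

$$\Psi_b(s)=s+\int_0^s\sum_ib_i\psi(u-i\delta)\,\mathrm du,\qquad F_b(e^s)=W(\Psi_b(s)).$$

The corresponding density on $[1,\infty)$ is

$$f_b(e^s)=W'(\Psi_b(s))\cdot e^{-s}\Psi_b'(s).$$

Both factors are positive and nonincreasing, because $W'$ decreases and $\Psi_b''\le\Psi_b'$ by (2). Near $x=1$ the density does not depend on $b$ and has negative derivative. Extend it to the left, independently of $b$, to a smooth bounded unimodal density with mass $1-e^{-\eta}$ on $(-\infty,1)$. Since $|\Psi_b(s)-s|\le\delta$, we have $f_b\in\mathcal A(a)$.

On the cell $A_i=[e^{i\delta},e^{(i+1)\delta})$, both $f_b$ and $F_b$ depend on $b$ only through $b_i$. The probability $\pi_{ni}=\mathbf P\{Y_n\in A_i\}$ does not depend on $b$. Put $H=1+\log(1/\eta)$ and

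$$\mathcal I_n=\{i:|\Lambda(i\delta)-\log n|\le H\}.$$

We have $\Lambda'=a^2/(2(D+\Lambda-\eta))$. Hence, by (1), for $D\ge2(H+\eta)$ and $i\in\mathcal I_n$,

$$\pi_{ni}\le\delta\Lambda'(i\delta)\le\Delta_n:=\frac{r^2}{2(D+2\log n)}. \tag{3}$$

The increment of $\Lambda$ over any cell is at most one. So the cells indexed by $\mathcal I_n$ cover the range $\max(\eta,\log n-H+1)\le-\log\bar F_b\le\log n+H$, and

$$\sum_{i\in\mathcal I_n}\pi_{ni}\ge1-\eta-\exp(-e^{H-1})-e^{-H}\ge1-3\eta. \tag{4}$$

*The error on one cell.* For $i\in\mathcal I_n$, the functions $W'$ and $W^{n-1}$ are constant on $[i\delta,(i+1)\delta]$ up to a factor $1+o(1)$ as $D\to\infty$, uniformly in $n$ and $i$. Indeed, $\Lambda$ varies by $O(1/D)$ there, and the derivatives of $\log W'$ and $\log W^{n-1}$ with respect to $\Lambda$ are bounded in absolute value by $1+1/D$ and $e^H/(1-e^{-\eta})$. On this interval, $\log Y_n$ therefore has density

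$$(1+o(1))\,\frac{\pi_{ni}}\delta\,\big(1+b_i\psi(s-i\delta)\big).$$

Indicate the value of $b_i$ by a subscript $\pm$, and put $\kappa'=(1-\eta)\kappa$. For large $D$, both

$$\int_{A_i}|g_{n,+}-g_{n,-}|\qquad\text{and}\qquad nW(i\delta)^{n-1}\int_{A_i}|f_+-f_-|$$

are at least $2\kappa'\pi_{ni}$.

Let $L_n$ denote either error, $\int|f_n-g_n|$ or $\int|\hat f_n/f-1|\,\mathrm dF^n$. For fixed data, let $\ell_i(\pm1)$ be the contribution of $A_i$ to $L_n$ when $b_i=\pm1$. For the relative error this is $\int_{A_i}|\hat f_n-f_\pm|\,nF_\pm^{n-1}$. In both cases the triangle inequality gives

$$\ell_i(1)+\ell_i(-1)\ge2\kappa'\pi_{ni},\qquad i\in\mathcal I_n. \tag{5}$$

*Randomization.* Let the $b_i$ be independent uniform signs. The number $N_n$ of points among $X_1,\dots,X_n$ that fall in cells indexed by $\mathcal I_n$ is binomial with mean at most $e^H$. Hence

$$\mathbf P\{N_n\Delta_n>r\}\le\exp(2e^H-r/\Delta_n).$$

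Given $X_1,\dots,X_n$, the signs of the empty cells are still independent and uniform, since they do not enter the likelihood. For the empty cells with $i\in\mathcal I_n$, the variables $\min\{\ell_i(b_i),2\kappa'\pi_{ni}\}$ are thus conditionally independent. By (5), their means are at least $\kappa'\pi_{ni}$.

When $N_n\Delta_n\le r$, these means add up to at least $\kappa'(1-3\eta-r)$, by (3) and (4). As $\sum_{i\in\mathcal I_n}\pi_{ni}^2\le\Delta_n$, the inequality of Hoeffding (1963) yields

$$\begin{aligned}\mathbf P\{L_n<\kappa'(1-3\eta-2r)\}&\le\exp(2e^H-r/\Delta_n)+\exp\big(-r^2/(2\Delta_n)\big)\\&\le\big(1+\exp(2e^H)\big)\,e^{-D}n^{-2}.\end{aligned}$$

For large $D$ the sum of these bounds over all $n\ge1$ is below $\eta$. Consequently,

$$\mathbf E\inf_nL_n\ge(1-\eta)^2\kappa\,(1-3\eta-2r).$$

By the strict inequality for $\kappa$ in (2), this exceeds $c(a)$ if $\eta$ is small enough. Some fixed $b$ therefore has the required property. □

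The upper bounds rest on three lemmas. By a *rule* we mean a prescription that turns a sample of any size into an estimate.

**Lemma 1.** *Consider countably many families, each consisting of a positive integer $J$ and finite lists of rules $\mathcal L_1,\mathcal L_2,\dots$ with $|\mathcal L_\ell|=o(e^{\ell/J})$. There is one sequence of estimates that, for each family and all large $\ell$, uses each rule in $\mathcal L_\ell$ at some sample size $n$ with $\ell/J\le\log n<(\ell+1)/J$.*

**Proof.** Reserve the integers $n\equiv2^{m-1}\pmod{2^m}$ for the $m$th family. The number of these in the stated range is asymptotic to $2^{-m}(e^{1/J}-1)e^{\ell/J}$, which eventually exceeds $|\mathcal L_\ell|$. □

Let $f$ be bounded and unimodal, let $x^*\le\infty$ be its right endpoint, and define $q(t)$ by $\bar F(q(t))=e^{-t}$. Near $x^*$, either $f$ is nonincreasing, or it is nondecreasing with a finite positive limit. So for some $t_0$, $f$ is positive and monotone on $[q(t_0),x^*)$, and

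$$f(y)\le2f(x)\qquad\text{for } q(t_0)\le x\le y<x^*. \tag{6}$$

For integers $i\ge t_0$, define the local scale $s_i=e^{-i}/f(q(i))$. Integrating (6) over $[q(i),q(i+1)]$ gives the second inequality in

$$e^{-i}/\|f\|_\infty\le s_i\le4\big(q(i+1)-q(i)\big). \tag{7}$$

Put $\tau_i=e^{\lfloor\log s_i\rfloor}/4$, and let $z_i$ be the least multiple of $\tau_i$ that is at least $q(i)$. By (6),

$$e^{-i}/2\le\bar F(z_i)\le e^{-i}. \tag{8}$$

In particular, the $z_i$ are strictly increasing and $z_i<q(i+1)$.

Guessing the points $z_i$ outright would take too many attempts. Instead we guess a residue class and let the data choose within it, a device familiar from coding with side information (Wyner and Ziv, 1976).

**Lemma 2.** *Given $A,R\ge1$ and $\eta\in(0,1)$, there is a list of at most $C(A,\eta)R$ statistics, not depending on $f$, with the following property. If $f$ is bounded and unimodal, $i\ge i_0(f,A,\eta)$ and $|\log s_i|\le R$, then some statistic in the list equals $z_i$ with probability at least $1-\eta$ at each sample size $n$ with $|\log n-i|\le A$.*

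**Proof.** Put $m=\lceil2e^A/\eta\rceil$ and $B=2me^A/\eta$, and let $Z$ be the $m$th largest observation. Markov's inequality gives $\mathbf P\{Z>q(i)\}\le ne^{-i}/m\le\eta/2$. Since $\mathbf E\bar F(Z)=m/(n+1)$, it also gives $\mathbf P\{\bar F(Z)>Be^{-i}\}\le\eta/2$.

Outside these two events, and for large $i$, we have $q(t_0)\le Z\le q(i)$. Then (6) gives $q(i)-Z\le2Bs_i$, so that

$$0\le z_i-Z\le(8eB+1)\tau_i.$$

Fix an integer $Q>8eB+1$. Then $z_i$ is the least point of the lattice $z_i+Q\tau_i\mathbb Z$ that is at least $Z$. This lattice is determined by $\lfloor\log s_i\rfloor$ and a residue modulo $Q$, which leaves at most $(2R+2)Q$ possibilities. □

The last lemma is a version of the known entropy bound for monotone densities (cf. Birgé, 1987). We prove it in the form needed.

**Lemma 3.** *For integers $m\ge2$ and $K\ge1$, there is a set $\mathcal H(m,K)$ of at most $2\cdot4^m$ densities on $[0,1]$ such that every monotone density on $[0,1]$ bounded by $e^K/m$ is within $L_1$ distance $(4K+2)/m$ of one of them.*

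**Proof.** By reflection, it is enough to cover the nonincreasing densities $h$ with $4^m$ elements. By Khinchine's representation, $h$ is the density of $Ue^{-S}$, where $U$ is uniform on $[0,1]$ and independent of $S\ge0$. Since $\mathbf Ee^S=h(0+)$, we have $\mathbf P\{S>K\}\le1/m$. Replacing $S$ by $\min(S,K)$ thus costs at most $2/m$.

Let $G$ be the distribution function of $\min(S,K)$. For $0\le j<m$, replace it on $[jK/m,(j+1)K/m)$ by the constant $\lfloor mG(jK/m)\rfloor/m$. The result $G_1$ is one of at most $\binom{2m}m\le4^m$ distribution functions, and $\int|G-G_1|\le2K/m$.

The uniform densities on $[0,e^{-s}]$ and $[0,e^{-s'}]$ are at distance at most $2|s-s'|$. Coupling $G$ and $G_1$ by their quantiles shows that the second replacement costs at most $4K/m$. □

**Proof of part (ii) of the Main and Second Theorems.** Fix an integer $J\ge1$. For large $k$ we describe a list of rules for the sample sizes $e^k\le n<e^{k+1}$. Put $m_j=\lfloor2^{-|j|}k/5\rfloor$. A rule is specified by three choices:

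1. statistics $\hat z_i$, for $k-J\le i\le k+J+1$, from the list of Lemma 2 with $A=J+1$, $R=k^3$ and $\eta=e^{-2J}$;
2. a nonincreasing sequence $\sigma_i$, over the same $i$, of multiples of $e^{-k}/k$ in $[0,e^{J-k}]$;
3. for each $|j|\le J$, a density $h_j\in\bigcup_{K\le k^3}\mathcal H(m_j,K)$.

If the $\hat z_i$ are not strictly increasing, reset them to $\hat z_i=i$. The density $\hat f_n$ is built as follows. For $i=k+j$ with $|j|\le J$, it spreads mass $\sigma_i-\sigma_{i+1}$ over $[\hat z_i,\hat z_{i+1})$ according to a rescaled copy of $h_j$. It spreads mass $\sigma_{k+J+1}$ uniformly over a unit interval to the right of $\hat z_{k+J+1}$. It spreads the remaining mass uniformly over a unit interval to the left of $\hat z_{k-J}$ and of all the data. With $\hat F$ the distribution function of $\hat f_n$, the estimate of $g_n$ is the density $f_n=n\hat f_n\hat F^{n-1}$.

Since $\sum_jm_j\le3k/5$, the number of rules is at most $4^{3k/5}k^{O(1)}=o(e^k)$. Apply Lemma 1 with one family for each $J$, taking for $\mathcal L_\ell$ the list with $k=\lfloor\ell/J\rfloor$. This defines the estimates, without reference to $a$ or $f$.

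*A good rule.* Let $f\in\mathcal A(a)$. Below, $o(1)$ refers to $k\to\infty$ with $f$ and $J$ fixed. The tail condition gives $\log^+q(k)\le(1+o(1))k^2/a^2$. Put $V_i=|\log f(z_i)-\log f(z_{i+1})|$. Then

$$\sum_{t_0\le i\le k}V_i\le(1+o(1))\,k^2/a^2. \tag{9}$$

Indeed, the sum telescopes. It is bounded if $f$ is nondecreasing near $x^*$. Otherwise it is at most $O(1)-\log f(q(k+2))=O(1)+k+\log s_{k+2}$, and (7) applies.

By (7), $|\log s_i|\le k^3$ in the relevant range. So we can choose the statistics such that the event $\mathcal E=\{\hat z_i=z_i\text{ for all }i\}$ has probability at least $1-(2J+2)e^{-2J}$. Let $\sigma_i$ be $\bar F(z_i)$ rounded down to a multiple of $e^{-k}/k$.

For $i=k+j$, the conditional density of $X_1$ on $[z_i,z_{i+1})$, rescaled to $[0,1]$, is monotone and bounded by $e^{V_i}$. Apply Lemma 3 with $K=\lceil V_i+\log m_j\rceil\le k^3$. It provides an $h_j$ whose distance from this density is

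$$\varepsilon_j\le21\cdot2^{|j|}\,V_{k+j}/k+o(1). \tag{10}$$

*Its error.* Suppose that $\mathcal E$ occurs. On $I=[z_i,z_{i+1})$, with $i=k+j$ and $k$ large, (8) gives

$$n\int_If\le e^{1-j},\qquad\max(F,\hat F)^{n-2}\le\exp(-e^{-j}/6).$$

Moreover, both $n\int_I|\hat f_n-f|$ and $n\sup_I|\hat F-F|$ are at most $e^{1-j}\varepsilon_j+o(1)$. Now

$$|f_n-g_n|\le n|\hat f_n-f|\hat F^{n-1}+nf\cdot n|\hat F-F|\max(F,\hat F)^{n-2}.$$

The contribution of $I$ to either error is therefore at most $\omega_j\varepsilon_j+o(1)$, where

$$\omega_j=(e^{1-j}+e^{2-2j})\exp(-e^{-j}/6),\qquad\Omega:=\sum_{j\in\mathbb Z}2^{|j|}\omega_j<\infty.$$

The leftmost piece of $\hat f_n$ adds at most $nF(\min_{m\le n}X_m)^{n-1}$ to the relative error, whether or not $\mathcal E$ occurs. This term has expectation at most $n^24^{1-n}$. Apart from it, on $\mathcal E$ the complement of $[z_{k-J},z_{k+J+1})$ contributes at most $2\exp(-e^J/3)+2e^{-J}$ to either error, and off $\mathcal E$ either error is at most $1+e^{J+1}$.

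By (10), at any $n\in[e^k,e^{k+1})$ the chosen rule thus has expected error at most

$$21\sum_{|j|\le J}2^{|j|}\omega_j\frac{V_{k+j}}k+\beta_J+o(1), \tag{11}$$

where $\beta_J$ depends only on $J$ and tends to zero as $J\to\infty$.

By (9), the average of $V_{k+j}/k$ over $N<k\le2N$ is at most $(4+o(1))/a^2$ as $N\to\infty$. So the sum in (11) is at most $5\Omega/a^2$ for infinitely many $k$. For each large such $k$, the chosen rule is used at some $n\in[e^k,e^{k+1})$. The limit inferior of either expected error is then at most $105\,\Omega/a^2+\beta_J$. Let $J\to\infty$. □

**Proof of part (i) of the Third Theorem.** Let $y\in(0,1/e)$ attain the maximum defining $\rho$, and put $\lambda=\rho/y$. Each $\varphi_n$ is unimodal with supremum at least $1/e$, and $\varphi_n(\cdot+\log n)\to\varphi$ uniformly. So $\{\varphi_n>y\}$ is an interval of length $\lambda_n>0$, and $\lambda_n\to\lambda$. By (1), this interval lies to the right of $\log n-H$ for an absolute constant $H$.

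Fix $\eta\in(0,1/2)$, and put

$$j=\lceil e^H/\eta\rceil,\qquad L=\frac{(j+4)\lambda}{\inf_n\lambda_n},\qquad h=\frac\lambda{p+L}.$$

Note that $L\ge j+4$ and that $L$ depends only on $\eta$. Let $\mathcal I_n$ be the set of $i\ge0$ with $(ih,(i+1)h)\subset\{\varphi_n>y\}$. As $|\mathcal I_n|\ge\lambda_n/h-2$,

$$|\mathcal I_n|-j\ge1\ \text{ for all }n,\qquad|\mathcal I_n|-j\ge p+1\ \text{ for all large }n. \tag{12}$$

*The family.* Choose $U$ with a smooth unimodal density, supported in $[-1,1]$ and with mode $0$, and a number $\theta>1$, such that $\mathbf P\{U>1/\theta\}\ge1-\eta$. Let $I=\lfloor T/h\rfloor$, where $T$ is standard exponential and independent of $U$. Split the positive integers into consecutive groups $S_0,S_1,\dots$ with $|S_i|=\lceil De^{ih/p}\rceil$, where $D$ is large. Given $b_i\in S_i$ for $i\ge0$, put

$$X=U\theta^{b_I}.$$

Its density is a mixture of dilations of the density of $U$ by factors larger than one, so it is smooth, bounded and unimodal. Also $\log^+X$ is at most a constant times $e^{T/p}$. The density therefore belongs to $\mathcal B(p)$.

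Generate the sample from independent copies $(U_m,I_m)$ of $(U,I)$. Call $(\theta^{s-1},\theta^s]$ slot $s$. The maximum lies in slot $b_i$ if $\max_{m\le n}I_m=i$ and the first $m$ with $I_m=i$ has $U_m>1/\theta$. For $i\in\mathcal I_n$, this has probability at least $(1-\eta)yh$.

Put $\varepsilon=(1-2\eta)yh/2$ and $L_n=\sup|F_n-F^n|$. If $L_n<\varepsilon$, then $F_n$ gives mass more than $\eta yh$ to slot $b_i$ for every $i\in\mathcal I_n$. At most $1/(\eta yh)$ slots can receive that much mass.

*Randomization.* Let the $b_i$ be independent and uniform on their groups. Let $N_n$ be the number of $m\le n$ with $I_m\in\mathcal I_n$. Its law does not depend on $b$, and $\mathbf EN_n\le e^H$, so $\mathbf P\{N_n>j\}\le\eta$.

Condition on $(U_m,I_m,b_{I_m})$ for $m\le n$. This fixes $F_n$ and leaves the other $b_i$ independent and uniform. For $i\in\mathcal I_n$ we have $|S_i|\ge De^{-H/p}n^{1/p}$. Hence, with $C_1=e^{H/p}/(\eta yh)$ and $D\ge C_1$,

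$$\mathbf P\{L_n<\varepsilon,\ N_n\le j\}\le\Big(\frac{C_1}{Dn^{1/p}}\Big)^{|\mathcal I_n|-j}.$$

By (12), the sum over $n$ is $O(1/D)$, and so is below $\eta$ for large $D$. For some fixed $b$, the probabilities on the left then also sum to less than $\eta$. For this $b$, $\mathbf P\{L_n\ge\varepsilon\}\ge1-2\eta$ at every $n$, and

$$\inf_n\mathbf EL_n\ge\frac{(1-2\eta)^2\rho}{2(p+L)}.$$

Replacing $\eta$ by $\eta/4$ gives the claim. □

**Proof of part (ii) of the Third Theorem.** We use one family in Lemma 1 for each triple $(p,\varepsilon,J)$, with $p$ and $\varepsilon$ positive rationals and $J\ge2$ an integer, such that

$$\gamma:=\Big(1+\frac2J\Big)\Big(1+\frac\rho{2\varepsilon}\Big)<p-1. \tag{13}$$

We shall show that for $f\in\mathcal B(p)$ this family makes the limit inferior at most $\varepsilon+O(1/J)$, with an absolute implied constant. This suffices, because (13) holds for all large $J$ when $p>2$ and $\varepsilon>\rho/(2(p-2))$, and because the classes $\mathcal B(p)$ decrease in $p$.

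*The rules.* Let $k$ be a large multiple of $J^2$, and put

$$R=ke^{k/p},\qquad d=\lceil\log_2(kR)\rceil,\qquad M=\lfloor\gamma d\rfloor.$$

Given an origin $z$, define the grid

$$x_i=z+\exp(-R+2Ri2^{-d}),\qquad0\le i\le2^d.$$

Repeated halving of the index range organizes the cells $[x_i,x_{i+1})$ into a binary tree of intervals, of depth $d$ and with root $[x_0,x_{2^d})$. A rule is specified by three choices:

1. a statistic to serve as $z$, from the list of Lemma 2 with this $R$, $A=J^2+J$ and $\eta=1/J$;
2. a rooted subtree, possibly empty, that contains no cell and has at most $M$ nodes and at most $1/(2\varepsilon)$ leaves;
3. a nondecreasing assignment of values in $\{0,1/J,\dots,1\}$ to the at most $M+1$ intervals obtained by splitting every node of this subtree.

The estimate takes the assigned values on these intervals. It is $0$ to the left of $x_0$ and $1$ from $x_{2^d}$ on, so it is a distribution function.

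To count the subtrees, list the nodes in depth-first order, and record for each whether it has no child, two children, only a left child or only a right child. This record determines the subtree, and at most $1/\varepsilon$ nodes are of the first two kinds. So there are at most $2^MM^{O(1)}$ subtrees. For each there are at most $(M+2)^J$ assignments. By (13), the number of rules is at most

$$O(R)\,2^MM^{O(1)}=\exp\big((1+\gamma+o(1))k/p\big)=o(e^k).$$

We take this list as $\mathcal L_\ell$ whenever $k\le\ell/J<k+J^2$.

*The grid is fine enough.* Let $f\in\mathcal B(p)$, so that $\log^+q(t)=O(e^{t/p})$. By (7), Lemma 2 applies to $z=z_{k-J}$ for large $k$. We use the grid with this origin. For $u\in[k,k+J^2)$, put

$$G_u(x)=\exp(-e^u\bar F(x))=\int_{-\infty}^{-\log\bar F(x)}\varphi(t-u)\,\mathrm dt.$$

Since $\varphi\le1$ and $\sup_{0\le v\le1}|(1-v)^n-e^{-nv}|\to0$,

$$\sup_x|F^n(x)-G_u(x)|\le|\log n-u|+o(1). \tag{14}$$

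For large $k$ we have $F(x_0)-F(z)\le\|f\|_\infty e^{-R}=o(e^{-k})$ and $x_{2^d}\ge q(k+J^2+J)$. With (8), this gives

$$G_u(x_0)\le\exp(-e^J/3),\qquad1-G_u(x_{2^d})\le e^{-J}. \tag{15}$$

By (6), $(x-z)f(x)\le2\bar F(z)$ for almost all $x>z$. The grid has mesh at most $2/k$ in the variable $\log(x-z)$. So every cell has $F$-mass at most $4e^{J-k}/k$, and $G_u$-mass at most $4e^{J+J^2}/k$.

Call an interval of the tree *heavy at $u$* if its $G_u$-mass exceeds $2\varepsilon+2e^{-J}$. For large $k$, no cell is heavy. The heavy intervals form a rooted subtree. Its leaves are disjoint, so there are at most $1/(2\varepsilon)$ of them.

*Choice of the sample size.* We claim that for some $u\in[k,k+J^2)$ at most $M$ intervals are heavy. Take an interval of the tree, map it by $-\log\bar F$, and intersect the image with $[k-J,k+J^2+J]$. Let $w$ be the length of the resulting interval $P$.

The mass of $\varphi$ outside $[-J,J]$ is at most $2e^{-J}$. If the original interval is heavy at $u$, it follows that $\int_P\varphi(t-u)\,\mathrm dt>2\varepsilon$. Then $w>0$, and $P-u$ meets the interval $\{\varphi>2\varepsilon/w\}$. By the definition of $\rho$, the latter has length at most $\rho w/(2\varepsilon)$. The set of such $u$ thus has measure at most $w(1+\rho/(2\varepsilon))$.

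At each of the $d$ levels above the cells, the lengths $w$ add up to at most $J^2+2J$. The number of heavy intervals, averaged over $u\in[k,k+J^2)$, is therefore at most $\gamma d$. This proves the claim.

*A good rule.* Fix such a $u$. Choose the statistic that recovers $z_{k-J}$, and the subtree of intervals heavy at $u$. No interval of the resulting partition is heavy. Assign to each the average of the values of $G_u$ at its endpoints, rounded down to a multiple of $1/J$.

By Lemma 1, for large $k$ this rule is used at some $n$ with $k\le\log n<k+J^2$ and $|\log n-u|\le1/J$. With probability at least $1-1/J$ the origin is correct. In that case, by (15),

$$\sup_x|F_n(x)-G_u(x)|\le\varepsilon+e^{-J}+1/J+\exp(-e^J/3).$$

Together with (14), this gives

$$\mathbf E\sup_x|F_n(x)-F^n(x)|\le\varepsilon+O(1/J)+o(1).$$

There is such an $n$ for every large multiple $k$ of $J^2$, which completes the proof. □
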